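# The Progress Rate of Block Coordinate Descent in a Quadratic Valley

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the formula of Mohlenkamp, Young and Bárány for the rate at which cyclic Block Coordinate Descent, with exact block minimization, travels down a straight quadratic valley with symmetric sides. The proof applies one classical identity, for the decrease of the objective function in a pass, twice. When the valley floor is level, the identity shows that a pass is a contraction modulo the floor direction. Hence, when the floor slopes, some point is moved exactly parallel to it. At that point the identity is a scalar equation for the rate. No left eigenvectors or explicit matrix products are needed. The argument does not use the symmetry of the sides, so it also gives the rate in asymmetric quadratic valleys, for arbitrary block sizes and any floor direction that is nonzero in every block.

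**Keywords:** Block Coordinate Descent, Gauss–Seidel method, Valley, Progress rate, Semidefinite system

**AMS Subject Classification (2020):** 37N30; 65F10; 65K10

## 1 Introduction

Suppose that a function $f:\mathbb{R}^n\to\mathbb{R}$ is to be minimized and that its variables come in blocks, $\mathbf{x}=(\mathbf{x}_1;\dots;\mathbf{x}_d)$. A **micro-step** minimizes $f$ over one block with the others frozen, and a **pass** performs the micro-steps for blocks $1,\dots,d$ in turn. Block coordinate descent (BCD) is the repetition of passes. In a narrow valley of $f$ the walls stop each micro-step after a short distance, and one would like to know how far a pass gets.

Mohlenkamp, Young and Bárány [4] studied this question in order to explain the slow transients of alternating least squares in tensor approximation. Their model is a straight quadratic valley whose floor has unit direction $\mathbf{v}=(\mathbf{v}_1;\dots;\mathbf{v}_d)$, with every $\mathbf{v}_i\neq\mathbf{0}$, and slope $\epsilon>0$. The displacement per pass tends to a vector $\hat b_1\mathbf{v}$, and $\hat b_1$ is called the **progress rate**. Their main result [4, Theorem 2.3] is that if the walls have the same curvature $\sigma$ in all directions orthogonal to $\mathbf{v}$, then

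$$
\hat b_1=-\frac{\epsilon}{\sigma}\left(\sum_{i=1}^d\sum_{j=1}^{i-1}|\mathbf{v}_i|^2|\mathbf{v}_j|^2\right)^{-1}. \tag{1}
$$

They first locate the eigenvalues of the iteration matrix by a descent argument. They then write down a left eigenvector, verify it by induction through a product of $d$ matrices, and compute two inner products with it. A second eigenvector and a second induction handle asymmetric walls when the blocks are single coordinates and all entries of $\mathbf{v}$ are equal [4, Theorem 2.10].

For a quadratic $f$, BCD is the block Gauss–Seidel method, and its qualitative theory is classical. The exact formula for the decrease of $f$ in a pass underlies the convergence theorems of Reich [6] and Ostrowski [5]. Keller [2] treated semidefinite matrices, and Lee, Wu, Xu and Zikatanov [3] characterized convergence in the energy seminorm. A sloping valley corresponds to an inconsistent singular system, for which the drift of the iterates along the nullspace is discussed by Dax [1].

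Thus neither the descent identity nor its use to prove convergence is new. Our observation, which we have not found elsewhere, is that the same identity also determines the progress rate. If a pass displaces a point by $\beta\mathbf{v}$, then the decrease in $f$ is linear in $\beta$ when computed from the slope, and quadratic in $\beta$ when computed from the micro-steps. Equating the two gives $\beta$.

In Section 2 we carry this out, without assuming any result from the works above. For the model valley of [4] we obtain the following.

- The progress rate is $-2\epsilon/\sum_i\mathbf{v}_i^TH_{ii}\mathbf{v}_i$, where the $H_{ii}$ are the diagonal blocks of the Hessian. The proof includes the eigenvalue statement [4, Theorem 2.1] and linear convergence to steady motion.
- Formula (1) and [4, Theorem 2.10] both follow by substitution.

In Section 3 we compare the proofs and note consequences for block ordering and over-relaxation.

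## 2 BCD Progress in a Valley

We keep the notation of [4], except that we write $H$ for its $H^\perp$. Vectors are columns and $|\cdot|$ is the Euclidean norm.

### 2.1 The Model Valley

Let $\mathbf{v}\in\mathbb{R}^n$ be a unit vector, and let $H$ be a symmetric positive semidefinite matrix with nullspace $V=\operatorname{span}(\mathbf{v})$. The objective function and its gradient are

$$
f(\mathbf{x})=\epsilon\,\mathbf{v}^T\mathbf{x}+\tfrac12\mathbf{x}^TH\mathbf{x}
\qquad\text{and}\qquad
\nabla f(\mathbf{x})=\epsilon\mathbf{v}+H\mathbf{x}. \tag{2}
$$

As in [4], we assume throughout that there are $d\ge2$ blocks and that every $\mathbf{v}_i$ is nonzero. A nonzero vector supported in a single block then lies outside $V$, so each diagonal block $H_{ii}$ is positive definite.

The $i$-th micro-step replaces $\mathbf{x}_i$ by $-H_{ii}^{-1}\big(\sum_{j\ne i}H_{ij}\mathbf{x}_j+\epsilon\mathbf{v}_i\big)$. A pass is therefore an affine map,

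$$
\mathbf{x}^{k+1}=M\mathbf{x}^k+\mathbf{b},
$$

whose linear part $M$ is the pass for $\epsilon=0$. We will not need formulas for $M$ or $\mathbf{b}$.

### 2.2 Progress Rate for General Blocks and Walls

Part (a) of the theorem below says that $\mathbf{v}$ is an eigenvector of $M$ for a simple, dominant eigenvalue $1$. Given this, let $\hat u_1$ denote the coefficient of $\mathbf{v}$ when a vector $\mathbf{u}$ is expanded in generalized eigenvectors of $M$. Fix $\mu<1$ larger than the moduli of the other eigenvalues. The powers of a matrix with spectral radius below $\mu$ are $O(\mu^k)$, so

$$
M^k\mathbf{u}=\hat u_1\mathbf{v}+O(\mu^k). \tag{3}
$$

The progress rate is defined in [4] as the coefficient $\hat b_1$ of $\mathbf{b}$.

**Theorem 2.1.** *For BCD in the valley of Section 2.1 with $\epsilon>0$, the following hold.*

*(a) $M\mathbf{v}=\mathbf{v}$, the eigenvalue $1$ is algebraically simple, and every other eigenvalue of $M$ has modulus less than $1$.*

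*(b) The progress rate is*

$$
\hat b_1=-\frac{2\epsilon}{\sum_{i=1}^d\mathbf{v}_i^TH_{ii}\mathbf{v}_i}. \tag{4}
$$

*(c) There is a point $\mathbf{z}$ such that every orbit satisfies $\mathbf{x}^k=\mathbf{z}+(a+k\hat b_1)\mathbf{v}+O(\mu^k)$, with a constant $a$ depending on $\mathbf{x}^0$.*

*Proof.* We use two elementary facts, checked in Lemma 2.2 below. For any $\epsilon\geq 0$, if a pass takes $\mathbf{x}$ to $\mathbf{x}+\mathbf{s}$, then

$$
f(\mathbf{x})-f(\mathbf{x}+\mathbf{s})=\frac12\sum_{i=1}^d\mathbf{s}_i^TH_{ii}\mathbf{s}_i, \tag{5}
$$

and $\mathbf{s}=\mathbf{0}$ exactly when $\mathbf{x}$ is a critical point of $f$.

*Level floor.* The expression $\|\mathbf{x}\|=(\mathbf{x}^TH\mathbf{x})^{1/2}$ defines a norm on $\mathbb{R}^n/V$. For $\epsilon=0$ the objective function is $\frac12\|\mathbf{x}\|^2$, its set of critical points is $V$, and the pass is $M$. Hence $M\mathbf{v}=\mathbf{v}$, and (5) gives $\|M\mathbf{x}\|<\|\mathbf{x}\|$ for $\mathbf{x}\notin V$. By compactness of the unit sphere, the map that $M$ induces on $\mathbb{R}^n/V$ has norm less than $1$. Counted with multiplicity, the eigenvalues of $M$ are those of this map together with a single $1$. This proves (a).

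*Sloping floor.* Now let $\epsilon>0$. The pass $\mathbf{x}\mapsto M\mathbf{x}+\mathbf{b}$ induces a contraction of $\mathbb{R}^n/V$, which has a fixed point. That is, there are $\mathbf{z}\in\mathbb{R}^n$ and $\beta\in\mathbb{R}$ with

$$
M\mathbf{z}+\mathbf{b}=\mathbf{z}+\beta\mathbf{v}. \tag{6}
$$

By (2) we have $f(\mathbf{z}+\beta\mathbf{v})=f(\mathbf{z})+\epsilon\beta$, so at $\mathbf{z}$ the identity (5) reads

$$
-\epsilon\beta=\frac{\beta^2}{2}\sum_{i=1}^d\mathbf{v}_i^TH_{ii}\mathbf{v}_i. \tag{7}
$$

Since $\mathbf{v}^T\nabla f=\epsilon$ everywhere, $\mathbf{z}$ is not a critical point, and so $\beta\ne0$. Dividing (7) by $\beta$ shows that $\beta$ equals the right side of (4).

Finally, (6) and $M\mathbf{v}=\mathbf{v}$ give

$$
M^k\mathbf{b}=\beta\mathbf{v}+M^k\mathbf{z}-M^{k+1}\mathbf{z}
\qquad\text{and}\qquad
\mathbf{x}^k=\mathbf{z}+k\beta\mathbf{v}+M^k(\mathbf{x}^0-\mathbf{z}).
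$$

By (3), the first equation yields $\hat b_1=\beta$ and the second yields (c). □

**Lemma 2.2.** *Let $\epsilon\ge0$, and suppose that a pass takes $\mathbf{x}$ to $\mathbf{x}+\mathbf{s}$. Then (5) holds, and $\mathbf{s}=\mathbf{0}$ if and only if $\nabla f(\mathbf{x})=\mathbf{0}$.*

*Proof.* As a function of block $i$ alone, $f$ is a quadratic with Hessian $H_{ii}$. The $i$-th micro-step moves this block by $\mathbf{s}_i$ and ends at the minimum point. Expanding about that point shows that $f$ has dropped by $\frac12\mathbf{s}_i^TH_{ii}\mathbf{s}_i$, and summing over $i$ gives (5). Each block is updated only once, so $\mathbf{s}=\mathbf{0}$ means that no micro-step moves $\mathbf{x}$. This happens exactly when every partial gradient vanishes at $\mathbf{x}$. □

### 2.3 Progress in a Symmetric Valley

The sides are symmetric when $H=\sigma(I-\mathbf{v}\mathbf{v}^T)$ with $\sigma>0$. Put $p_i=|\mathbf{v}_i|^2$, so that $\sum_ip_i=1$.

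**Corollary 2.3** ([4, Theorem 2.3 and Corollary 2.6]). *In a symmetric valley, for any $d\ge2$ and any block sizes,*

$$
\hat b_1=-\frac{\epsilon}{\sigma}\,\frac{2}{\sum_{i\ne j}p_ip_j}
=-\frac{\epsilon}{\sigma}\,\frac{1}{\sum_{i=1}^d\sum_{j=1}^{i-1}p_ip_j}.
$$

*Progress is slowest exactly when every $p_i$ equals $1/d$, and then $\hat b_1=-(\epsilon/\sigma)\,2d/(d-1)$.*

*Proof.* Substitute $\mathbf{v}_i^TH_{ii}\mathbf{v}_i=\sigma p_i(1-p_i)=\sigma\sum_{j\ne i}p_ip_j$ into (4). The second statement follows from $\sum_ip_i(1-p_i)=(d-1)/d-\sum_i(p_i-1/d)^2$. □

In [4] this result is expressed in the coordinates $\mathbf{c}$ of the subspace $W=\{(c_1\mathbf{v}_1;\dots;c_d\mathbf{v}_d)\}$, which the micro-steps preserve in a symmetric valley. The matrix and the two vectors used there are the coordinate forms of $M|_W$, $\mathbf{b}$ and $\mathbf{v}$, the last being $\mathbf{1}=(1;\dots;1)$. In either description $\hat b_1$ is determined by the limit $M^k\mathbf{b}\to\hat b_1\mathbf{v}$, so it is the same number.

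### 2.4 Progress in a Valley with Asymmetric Walls

In general $H=\sum_{m=1}^{n-1}\sigma_m\mathbf{u}_m\mathbf{u}_m^T$, where $\sigma_m>0$ and the $\mathbf{u}_m$ form an orthonormal basis of $V^\perp$. Let $\mathbf{u}_{mi}$ denote block $i$ of $\mathbf{u}_m$.

**Corollary 2.4.** *In the valley of Section 2.1,*

$$
\hat b_1=-\frac{2\epsilon}{\sum_{m=1}^{n-1}w_m\sigma_m}
\qquad\text{with}\qquad
w_m=\sum_{i=1}^d(\mathbf{u}_{mi}^T\mathbf{v}_i)^2.
$$

*In particular, if all blocks have size one and $v_i^2=1/d$ for all $i$, then $\hat b_1=-2d\epsilon/\operatorname{trace}(H)$.*

*Proof.* Substitute $H_{ii}=\sum_m\sigma_m\mathbf{u}_{mi}\mathbf{u}_{mi}^T$ into (4). In the special case $w_m=|\mathbf{u}_m|^2/d=1/d$. □

The special case is [4, Theorem 2.10]. The general formula supplies the weights in the weighted sum of eigenvalues that is reported, without a formula, in [4, Section 2.4.2].

## 3 Discussion and Implications

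### 3.1 Comparison of the Proofs

The descent argument for $\epsilon=0$ already appears in the proof of [4, Theorem 2.1], where it is used as an inequality. By keeping the exact decrease (5), we can reuse it for $\epsilon>0$. The single equation (7) then replaces the reduction to coefficients, both left eigenvectors, and the five lemmas that compute with them [4, Lemmas 2.4, 2.5 and 2.11–2.13]. Working modulo $V$ also removes the separate treatment of real and complex eigenvalues.

One can instead shorten the left eigenvector method by using the Gauss–Seidel splitting. If $N$ is the block lower triangular part of $H$, including the diagonal, then $M=I-N^{-1}H$ and $\mathbf{b}=-\epsilon N^{-1}\mathbf{v}$. Thus $N^T\mathbf{v}$ is a left eigenvector of $M$, and pairing it with $\mathbf{b}$ and $\mathbf{v}$ leads to (4) again. That route needs the splitting and the eigenvector in addition to a convergence proof. The proof in Section 2.2 takes the rate from the identity that gives convergence.

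Our argument gives no numerical bound on the contraction factor, and we do not address the conjecture in [4] that this factor is at most $1/8$ in a symmetric valley.

### 3.2 Consequences for Algorithms

Two further conclusions hold in the model valley.

- **The progress rate is the same for every fixed ordering of the blocks.** The right side of (4) is unchanged when the blocks are permuted, whether or not the walls are symmetric. Reordering can change the transient, the point $\mathbf{z}$ and the offset $a$ in Theorem 2.1(c).

- **Relaxation by a fixed factor $\omega\in(0,2)$ multiplies the progress rate by $\omega/(2-\omega)$.** Suppose that each exact micro-step $\mathbf{t}_i$ is replaced by $\mathbf{s}_i=\omega\mathbf{t}_i$. As in the classical theory of over-relaxation [5], the decrease in $f$ becomes
$$
\frac{1-(1-\omega)^2}{2}\,\mathbf{t}_i^TH_{ii}\mathbf{t}_i=\frac{2-\omega}{\omega}\cdot\frac12\,\mathbf{s}_i^TH_{ii}\mathbf{s}_i .
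$$
The right sides of (5) and (7) acquire the positive factor $(2-\omega)/\omega$, and the rest of the proof is unchanged.
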